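# Stable Matching and the Shape of a Market: a Brunn–Minkowski Inequality and a Critical Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stable matchings depend on geography when all agents prefer nearby partners. Suppose one side is spread uniformly over a compact region of $\mathbb R^d$ and the other over its complement, with a fixed ratio of densities. We prove that the distance to one's stable partner is superadditive under Minkowski addition of regions for the first side, and subadditive for the second. The regions need not be convex, and the classical Brunn–Minkowski inequality is a limiting case. On a convex region the distance is therefore concave, and we show that it is Lipschitz. For planar markets with positive continuous densities on the two sides of a border, we find an explicit critical angle, about $69.9^\circ$ when the densities agree. Near a wider corner everyone is matched locally. Near a sharper one, a half-disc of agents touching the border has no nearby partner.

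## 1. Introduction

Echenique, Root, and Sandomirskiy (2024), henceforth ERS, obtain stable matchings of markets with aligned preferences as limits of optimal transport plans. One of their conclusions is that stability can treat almost identical agents very differently. In their spatial model on the line, a local shortage of partners sends one agent far away while his neighbor matches close to home. Their construction rests on a no-crossing property specific to the line. In higher dimensions, their structural results concern the approximating transport problems rather than the stable limit.

We ask which geographies produce these jumps in utility and which rule them out. More generally, how does an agent's stable payoff depend on the shape of the market?

Our main result concerns *island markets*, in which one side is uniform on a compact region $E$ and the other is uniform on its complement. Let $r_E(x)$ be the distance from an islander at $x$ to his stable partner. Theorem 1 states that, in every dimension and for every fixed ratio of densities,
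$$r_{E_0+E_1}(x_0+x_1)\ \ge\ r_{E_0}(x_0)+r_{E_1}(x_1).$$
The reverse inequality holds for the other side. The islands may be nonconvex or disconnected, so the payoffs may be discontinuous. As the density of islanders grows, the inequality turns into the Brunn–Minkowski inequality for volumes. On a convex island it makes $r_E$ concave, which rules out jumps among islanders.

Our second result identifies a local cause of jumps. Suppose that a border in the plane separates the two sides, with positive continuous densities near a corner. Theorem 2 gives a critical angle that depends only on the ratio of the densities at the corner. If the corner is sharper, agents arbitrarily close to the border lose access to all nearby partners. If it is wider, they keep it. Both conclusions hold regardless of the rest of the market.

**Related literature.** Our model is the spatial market of ERS, a case of the distributional framework of Greinecker and Kah (2021). The closest comparisons between markets that we know are monotonicity results: adding agents to one side helps the other. See Crawford (1991) for finite markets, and Hoffman, Holroyd, and Peres (2006) and Haji-Mirsadeghi and Khezeli (2016) for spatial ones. Such results compare nested populations, whereas Theorem 1 is a concavity property across shapes. Its last step uses the familiar device of following alternating chains of partners and counting mass.

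Pęski (2011) describes stable matchings by differential equations for a different utility function. Bogachev and Kolesnikov (2009) study transport maps of the form $\varphi\nabla\varphi/\|\nabla\varphi\|$, and our Jacobian formula parallels theirs.

Brunn–Minkowski inequalities for solutions of differential equations were developed by Borell (1985), among others. We borrow the idea that a convolution inherits a differential inequality from Alvarez, Lasry, and Lions (1997) and Ishige, Liu, and Salani (2020). Bourni and Langford (2019) prove related concavity results for arrival times of curvature flows. These results do not apply directly, because stable payoffs can jump and agents compete with rivals in distant parts of the market. Concavity of the determinant plays the same role here as in McCann's (1997) transport proof of the classical inequality.

A critical angle also governs the persistence of corners in Hele-Shaw flow (King, Lacey, and Vázquez, 1995). The ordinary differential equation behind our angle is the one for self-similarly expanding curves in Mullins (1956).

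## 2. Motivation

Suppose riders have density $\lambda$ in a district $E$, drivers have density $1$ outside it, and the closest pairs are matched first.

If $E$ is the unit ball, matching proceeds along rays. A rider at radius $a$ gets the driver at radius $b$, where $b^d-1=\lambda(1-a^d)$. The distance $b-a$ is a concave Lipschitz function of the rider's location.

Now take $d=1$, $\lambda=1$, and $E=[0,1]\cup[2,12]$. The drivers in $[-\frac12,0]\cup[1,2]$ are used up by the riders in $[0,1]\cup[2,\frac52]$. A rider just left of $\frac52$ is matched at distance about $1$, and a rider just right of it at distance about $3$. This is the mechanism described by ERS.

The second example might suggest that jumps come from disconnectedness. However, cutting a sufficiently narrow notch into a disc also produces one. Convexity, by contrast, prevents jumps among riders even when no explicit solution is available.

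## 3. Stability and geography

A **market** is a pair of locally finite measures $\mu,\nu$ on $\mathbb R^d$, the populations of sides $X$ and $Y$. A **matching** is a measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ with marginals $\pi_X\le\mu$ and $\pi_Y\le\nu$. We call $x$ and $y$ **partners** if $(x,y)\in\operatorname{supp}\pi$. Both receive utility $-\|x-y\|$, and being unmatched is the worst outcome.

For $x\in\operatorname{supp}\mu$, let $r_X(x)$ be the supremum of the distances to his partners, or $\infty$ if $x\in\operatorname{supp}(\mu-\pi_X)$. Define $r_Y$ symmetrically. The matching is **stable** if
$$\|x-y\|\ge\min\{r_X(x),r_Y(y)\}\qquad\text{for all }x\in\operatorname{supp}\mu,\ y\in\operatorname{supp}\nu.\tag{1}$$
For probability measures, this is the pointwise form of the definition in ERS.

An **island** is a nonempty compact set $E$ that is the closure of its interior. In the **island market** with density $\lambda>0$, the measure $\mu$ is $\lambda$ times Lebesgue measure on $E$, and $\nu$ is Lebesgue measure on $\mathbb R^d\setminus E$. We write $|\cdot|$ for Lebesgue measure.

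Island markets have stable matchings. Take a ball $B_R\supset E$ with $|B_R\setminus E|>\lambda|E|$, restrict $\nu$ to $B_{4R}$, and balance the market with a dummy type. Corollary 1 of ERS gives a stable matching for any bounded continuous utility; use $e^{-\|x-y\|}$, and zero for the dummy. Some agents in $B_R$ are unmatched, so $r_X\le2R$, and the omitted agents cannot block.

In any stable matching of an island market some $Y$-agents are unmatched. By (1), $r:=r_X$ is bounded. Hence $\pi_X=\mu$, the support of $\pi$ is compact, and $r$ is upper semicontinuous on $E$. For $y\in\mathbb R^d$ define
$$s(y)=\min\{\|x-y\|:\ x\in E,\ \|x-y\|\le r(x)\},\tag{2}$$
with $\min\emptyset=\infty$. This function is lower semicontinuous and vanishes exactly on $E$. It is finite exactly on the **served region**
$$\Omega=\bigcup_{x\in E}\bar B(x,r(x)).$$
Lemma 1 in the Appendix confirms that $r$ and $s$ describe the payoffs: $r(x)=\|x-y\|=s(y)$ for almost every couple, and the matched $Y$-agents fill $\Omega\setminus E$. In particular, $|\Omega|=(1+\lambda)|E|$.

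### 3.1 A Brunn–Minkowski inequality

Write $E_0+E_1=\{x_0+x_1: x_0\in E_0,\ x_1\in E_1\}$.

**Theorem 1.** *Let $E_0,E_1,E$ be islands in $\mathbb R^d$ with $E_0+E_1\subset E$. Take any stable matchings of the three island markets with a common density $\lambda$. Denote their distance functions by $(r_0,s_0)$, $(r_1,s_1)$, and $(r,s)$. Then*
$$r(x_0+x_1)\ge r_0(x_0)+r_1(x_1),\qquad s(y_0+y_1)\le s_0(y_0)+s_1(y_1)$$
*for all $x_i\in E_i$ and $y_i\in\mathbb R^d$. In particular, the served regions satisfy $\Omega\supset\Omega_0+\Omega_1$.*

Dilating a market preserves stability and rescales distances. So in the averaged geography $(1-w)E_0+wE_1$, the islander at $(1-w)x_0+wx_1$ gets at most the weighted average of the utilities of $x_0$ and $x_1$. Agents on the other side get at least the corresponding average.

The proof is in Appendix A.2. Mass balance forces a determinant inequality on every smooth function that touches $s_i$ from below. The infimal convolution of $s_0$ and $s_1$ inherits this inequality, up to a small regularization error. We use it to construct an almost feasible assignment of $Y$-agents to islanders in $E$, which we then compare with the stable matching.

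The theorem contains its classical namesake. The served region contains a ball of radius $\max r$ and lies in a ball of radius $\max r+\operatorname{diam}E$. Hence $\max r$ is within $\operatorname{diam}E$ of $\big((1+\lambda)|E|/|B_1|\big)^{1/d}$, where $B_1$ is the unit ball.

**Corollary 1.** *In Theorem 1, the distances of the worst-off islanders satisfy $\max r\ge\max r_0+\max r_1$. Dividing by $\lambda^{1/d}$ and letting $\lambda\to\infty$ gives*
$$|E_0+E_1|^{1/d}\ge|E_0|^{1/d}+|E_1|^{1/d}.$$

The classical inequality is not used in our proof.

### 3.2 Welfare and fairness on convex islands

**Corollary 2.** *In every stable matching of a convex island market:*

1. *$r$ is concave, $s$ is convex, and the served region is convex;*
2. *$r(x)\le(1+\lambda)\operatorname{dist}(x,\partial E)$, and $r$ is $(1+\lambda)$-Lipschitz;*
3. *$\max r$ is at most $d+1$ times the average of $r$ over $E$.*

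Part 2 says that similar islanders receive similar utilities. It also says that each islander's distance is within a factor $1+\lambda$ of the best he could get in any matching. The ball in Section 2 shows that this constant is sharp. Part 3 bounds inequality among islanders independently of the shape and the density.

## 4. Corners

We now drop uniformity and impose no assumptions on the market away from one point. In particular, the market may be balanced.

Let $C_\omega\subset\mathbb R^2$ be the closed sector of opening $\omega$, with vertex $0$, symmetric about the positive $x_2$-axis. A planar market has a **corner of angle $\omega\in(0,\pi]$ and density ratio $\lambda$** at $0$ if there is a closed set $E$ such that:

- near $0$, we have $\mu=f\mathbf 1_E\,dx$ and $\nu=g\mathbf 1_{\mathbb R^2\setminus E}\,dy$, where $f,g$ are positive and continuous and $f(0)/g(0)=\lambda$;
- for every small $\varepsilon>0$, the inclusions $C_{\omega-\varepsilon}\subset E\subset C_{\omega+\varepsilon}$ hold in some neighborhood of $0$.

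Define
$$\omega^*(\lambda)=\pi-2\int_0^1\frac{du}{\sqrt{1-u^2-(2/\lambda)\ln u}}.\tag{3}$$
This function is continuous and decreases from $\pi$ to $0$ as $\lambda$ goes from $0$ to $\infty$.

**Theorem 2.** *Consider any stable matching of a planar market with a corner of angle $\omega$ and density ratio $\lambda$ at $0$.*

1. *If $\omega>\omega^*(\lambda)$, there is a constant $C$ such that $r_X(x)\le C\|x\|$ and $r_Y(y)\le C\|y\|$ for all agents near $0$.*
2. *If $\omega<\omega^*(\lambda)$, then $r_X(x)\le x_2$ for $\mu$-almost every $x$ near $0$. Consequently, for some $c>0$, almost every $Y$-agent in the half-disc $\{\|y\|<c,\ y_2<0\}$ is unmatched or matched at distance at least $c$.*

In the second case, the $X$-agents near the tip are all taken by $Y$-agents along the flanks. The $Y$-agents facing the tip get none of them, however close they are.

For $\lambda=1$, numerical evaluation of (3) gives $\omega^*\approx69.9^\circ$. The inequalities $4(1-u)\le1-u^2-2\ln u\le-4\ln u$ give the rigorous bounds
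$$65^\circ<\pi-2\le\omega^*(1)\le\pi-\sqrt\pi<79^\circ.$$

**Corollary 3.** *Consider the island market on a convex polygon $E$. If every angle exceeds $\omega^*(\lambda)$, the served region contains a neighborhood of $E$. If some angle is below $\omega^*(\lambda)$, an entire open half-plane with that vertex on its boundary is unserved. For $\lambda=1$, every rectangle is of the first kind and every triangle is of the second.*

### 4.1 Discussion

Exchanging the sides in Theorem 2 shows that Corollary 2 fails for general connected islands. Suppose an island has a notch of angle less than $\omega^*(1/\lambda)$. Islanders just beyond its tip are matched at distances bounded away from zero. The partners of the $Y$-agents near the tip are matched at distances tending to zero.

Theorem 1 and its corollaries are proved only for uniform densities. Theorem 2 does not cover $\omega=\omega^*(\lambda)$. In any dimension, Corollary 2 implies that a boundary point of a convex island either has a served neighborhood or borders an unserved half-space. We do not determine which alternative occurs when $d\ge3$.

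## Appendix A. Proofs

### A.1 Preliminary lemmas

**Lemma 1.** *In a stable matching of an island market, $r(x)=\|x-y\|=s(y)$ for $\pi$-almost every $(x,y)$. Moreover, $\pi_Y$ is Lebesgue measure on $\Omega\setminus E$.*

*Proof.* Fix a rational $c>0$. Let $Z$ be the set of $x$ with $r(x)>c$ that have a partner $y$ with $0<\|x-y\|<c$. By (1), the open ball $B(y,\|x-y\|)$ misses $Z$. So no point of $Z$ is a density point, and $|Z|=0$. Almost every couple has $x\ne y$, so $r(x)=\|x-y\|$ almost everywhere.

Next let $Z'=\{y\notin E:s(y)<c<r_Y(y)\}$. If $y\in Z'$ and $x$ attains the minimum in (2), then $B(x,s(y))$ misses $Z'$ by (1). Thus $|Z'|=0$, and $r_Y\le s$ almost everywhere outside $E$. Partners always satisfy $s(y)\le\|x-y\|\le r_Y(y)$, which gives the second equality.

Finally, $\pi_Y$ is carried by $\Omega\setminus E$, and $r_Y<\infty$ almost everywhere on that set. So it carries no unmatched mass. ∎

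For a function $\psi$ that is twice differentiable at $z$, with $p=\nabla\psi(z)\neq0$, put
$$\Phi_\psi(z)=z-\psi(z)\frac p{\|p\|},\qquad N_\psi(z)=I-\frac{\psi(z)}{\|p\|}\,D^2\psi(z)\big|_{p^\perp}.$$
Here $|_{p^\perp}$ denotes restriction of a quadratic form. The derivative of $\Phi_\psi$ is block triangular with respect to $\mathbb Rp\oplus p^\perp$, so
$$J_\psi:=-\det D\Phi_\psi=(\|\nabla\psi\|-1)\det N_\psi.\tag{4}$$
For $d=1$, the empty determinant $\det N_\psi$ equals $1$.

**Lemma 2.** *Let $W$ be compact, let $\psi$ be continuous on $W$ and $C^1$ in its interior, and let $z\notin W$. Suppose $w^*$ is a point closest to $z$ in $\{w\in W:\|w-z\|\le\psi(w)\}$. If $w^*$ is interior to $W$, then*
$$\|w^*-z\|=\psi(w^*),\qquad\|\nabla\psi(w^*)\|\ge1,\qquad z=\Phi_\psi(w^*).$$

*Proof.* The constraint binds, since otherwise $w^*$ could move toward $z$. Let $e=(w^*-z)/\|w^*-z\|$. A small move in any direction $h$ with $h\cdot e<0$ reduces the distance to $z$, so it must violate the constraint. Hence $(e-\nabla\psi(w^*))\cdot h\ge0$ for all such $h$. Therefore $\nabla\psi(w^*)=me$ with $m\ge1$. ∎

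We say that $\psi$ *touches $s$ from below* at $\bar y$ if $\psi\le s$ nearby, with equality at $\bar y$.

**Lemma 3.** *In a stable matching of an island market, let a $C^2$ function $\psi$ touch $s$ from below at $\bar y$, where $t=s(\bar y)\in(0,\infty)$. Then*
$$\|\nabla\psi(\bar y)\|>1,\qquad N_\psi(\bar y)\succeq0,\qquad J_\psi(\bar y)\ge1/\lambda.$$
*Moreover, $\bar x=\Phi_\psi(\bar y)$ belongs to $E$, and $r(\bar x)\ge t$.*

*Proof.* Let $\bar x$ attain the minimum in (2) for $\bar y$. On $\bar B(\bar x,t)$ near $\bar y$ we have $\psi(y)\le s(y)\le\|y-\bar x\|$, with equality at $\bar y$. The first-order condition gives $\nabla\psi(\bar y)=m(\bar y-\bar x)/t$ with $m\ge1$, so $\bar x=\Phi_\psi(\bar y)$. The second-order condition along the sphere gives $N_\psi(\bar y)\succeq0$. It remains to prove $|J_\psi(\bar y)|\ge1/\lambda$, which also forces $m>1$.

After subtracting $\|y-\bar y\|^4$, we may assume $\psi<s$ on $W\setminus\{\bar y\}$. Here $W$ is a small closed ball around $\bar y$, disjoint from $E$, on which $\nabla\psi\ne0$. For $\gamma>0$ let
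$$D_\gamma=\{y\in W:s<\psi+\gamma\},\qquad D'_\gamma=\{y\in W:s\le\psi+\gamma\}.$$
The compact sets $D'_\gamma$ shrink to $\bar y$, so they are interior to $W$ for small $\gamma$. Also $|D_\gamma|>0$, because $D_\gamma$ contains all points of $\bar B(\bar x,t)$ close enough to $\bar y$.

By Lemma 1, almost every couple $(x,y)$ with $y\in D_\gamma$ satisfies $r(x)=\|x-y\|<\psi(y)+\gamma$. Let $w^*$ be a point closest to $x$ in $\{w\in W:\|w-x\|\le\psi(w)+\gamma\}$. Then $\|w^*-x\|\le r(x)$, so (2) gives
$$s(w^*)\le\|w^*-x\|\le\psi(w^*)+\gamma.$$
Thus $w^*\in D'_\gamma$, and Lemma 2 gives $x\in\Phi_{\psi+\gamma}(D'_\gamma)$. Comparing the mass of $D_\gamma$ with the mass of its partners,
$$|D_\gamma|\le\lambda\,|\Phi_{\psi+\gamma}(D'_\gamma)|\le\lambda\,|D'_\gamma|\max_{D'_\gamma}|J_{\psi+\gamma}|.$$
We have $|D_\gamma|=|D'_\gamma|$ for all but countably many $\gamma$. Let $\gamma\to0$ through such values. ∎

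### A.2 Proof of Theorem 1

We use three standard results.

*Alexandrov's theorem.* At almost every point, a semiconcave function has a second-order Taylor expansion and its gradient is differentiable relative to the set where it exists.

*The area formula* (Federer, 1969, §§3.1.8 and 3.2.5). If a Borel map $\xi$ is injective and approximately differentiable almost everywhere on its domain, with $|\det D\xi|\ge1/\Lambda$, then $|\xi^{-1}(S)|\le\Lambda|S|$ for Borel $S$.

*The theorem on sums* (Crandall, Ishii, and Lions, 1992, Theorem 3.2). A subjet of $f$ at $y$ is the gradient and Hessian of a $C^2$ function touching $f$ from below there. A limiting subjet is a limit of subjets at points $y_n\to y$ with $f(y_n)\to f(y)$.

Let $f_0,f_1,f_2$ be lower semicontinuous, and suppose that $\sum f_i(y_i')-Q(\sum y_i')$ has a finite local minimum at $(y_0,y_1,y_2)$. Here $Q$ is quadratic, with Hessian $H$ and with gradient $p$ at $\sum y_i$. Then, for every $\varepsilon>0$, there are limiting subjets $(p,B_i)$ of $f_i$ at $y_i$ such that
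$$\sum_iB_i[h_i]\ge(H-3\varepsilon H^2)\Big[\sum_ih_i\Big]\qquad\text{for all }h_0,h_1,h_2,$$
where $B[h]=h\cdot Bh$. Infinite values of $f_i$ are handled by truncation at a large constant.

Now fix $0<\delta<1/4$. Set $s_2(z)=\delta-\sqrt{\delta^2-\|z\|^2}$ for $\|z\|\le\delta$, and $s_2=\infty$ elsewhere. Define
$$\sigma(y)=\min_{y_0+y_1=y}\big(s_0(y_0)+s_1(y_1)\big),\qquad u(y)=\min_{y_0+y_1+y_2=y}\ \sum_{i=0}^2s_i(y_i).$$
Both functions are lower semicontinuous. Each is bounded on a compact set and infinite outside it. We have $u\le\sigma$ and $\sigma\ge\operatorname{dist}(\cdot,E)$. Put
$$A=\{y:\ u(y)<\infty,\ \operatorname{dist}(y,E)>\sqrt\delta\},\qquad\Lambda=\lambda(1+2\sqrt\delta)^{d-1}.$$
For an optimal decomposition of $y\in A$, write $t_i=s_i(y_i)$ and $t=u(y)$. Then
$$t_0+t_1>\sqrt\delta-\delta>\sqrt\delta/2>\delta\ge t_2,\qquad\frac t{t_0+t_1}\le1+2\sqrt\delta.\tag{5}$$

**Proposition 1.** *There is an injective Borel map $\xi$, defined on a subset $A'\subset A$ of full measure, such that:*

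- *(a) $\|\xi(y)-y\|=u(y)$ and $\operatorname{dist}(\xi(y),E)\le\delta$;*
- *(b) if $y'\ne y$ and $\delta\le\|y'-\xi(y)\|\le u(y)$, then $u(y')<\|y'-\xi(y)\|$;*
- *(c) $|\xi^{-1}(S)|\le\Lambda|S|$ for every Borel set $S$.*

*Proof.* **Step 1: almost every $y\in A$ has no optimal decomposition with $\|y_2\|=\delta$.** Given such a decomposition, one of the $2d$ signed coordinate vectors $e$ satisfies $e\cdot y_2\le-\delta/\sqrt d$. Let $Z_e$ be the set of $y\in A$ admitting such a decomposition for a given $e$. It is Borel, being the subset of $A$ where two lower semicontinuous functions agree.

Replacing $y_2$ by $y_2+he$ gives
$$u(y+he)\le u(y)-c\sqrt h\qquad\text{for }y\in Z_e,\quad0<h\le\delta/\sqrt d,$$
where $c^2=\delta/\sqrt d$. Suppose $Z_e$ met a segment of length $\delta/\sqrt d$ parallel to $e$ in a set of length $m>0$. For every $n$, that set would contain $n$ points spaced at least $m/(2n)$ apart. Along them, $u$ would drop by at least $(n-1)c\sqrt{m/(2n)}$. This is impossible for large $n$, so Fubini's theorem gives $|Z_e|=0$.

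**Step 2: construction of $\xi$.** For $a\in\mathbb Q^d$ and positive rationals $\alpha,\beta$ with $\alpha+\beta<\delta$, consider
$$v(y)=\min_{\|w-a\|\le\alpha}\big(\sigma(w)+s_2(y-w)\big),\qquad y\in B(a,\beta).$$
If finite, $v$ is semiconcave, since it is a minimum of functions with uniformly bounded second derivatives.

By Step 1, almost every $y\in A$ admits such a triple $(a,\alpha,\beta)$ and an optimal decomposition with $y\in B(a,\beta)$ and $\|y_0+y_1-a\|<\alpha$. Then $v(y)=u(y)$. Assign to $y$ the first such triple in a fixed enumeration, and discard $y$ if the conclusion of Alexandrov's theorem fails for the corresponding $v$ at $y$. This defines $A'$, partitioned into countably many Borel pieces.

Fix $y\in A'$, its function $v$, and its decomposition. Let $p=\nabla v(y)$. For $y_i'$ near $y_i$,
$$\sum_is_i(y_i')\ge v\Big(\sum_iy_i'\Big),\quad\text{with equality at }(y_0,y_1,y_2).\tag{6}$$
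Varying one variable at a time shows that each $s_i$ is touched from below at $y_i$ by a quadratic with gradient $p$. Since $t_0+t_1>0$, Lemma 3 gives $\|p\|>1$. With $\theta=p/\|p\|$, it also gives
$$x_i:=y_i-t_i\theta\in E_i,\qquad r_i(x_i)\ge t_i\qquad(i=0,1).$$
When $t_i=0$, these two statements hold because $y_i\in E_i$.

Moreover $\nabla s_2(y_2)=p$, so $y_2=\|y_2\|\theta$ and $0<t_2<\|y_2\|<\delta$. Define
$$\xi(y)=\Phi_v(y)=y-t\theta=x_0+x_1+(\|y_2\|-t_2)\theta.$$
Property (a) follows.

**Step 3: property (b) and injectivity.** Write $y'=\xi(y)+\ell e$ with $\|e\|=1$ and $\delta\le\ell\le t$. Choose $\ell_i\in[0,t_i]$ with $\ell_0+\ell_1=\ell-t_2$. Then
$$y'=(x_0+\ell_0e)+(x_1+\ell_1e)+z,\qquad z=(\|y_2\|-t_2)\theta+t_2e.$$
By (2), $s_i(x_i+\ell_ie)\le\ell_i$. If $e\ne\theta$, then $\|z\|<\|y_2\|$, so $s_2(z)<t_2$ and $u(y')<\ell$.

If $e=\theta$ and $y'\ne y$, then $z=y_2$ and $\ell_i<t_i$ for some $i\in\{0,1\}$. Increase this $\ell_i$ by a small $h$ and replace $z$ by $z-h\theta$. We obtain
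$$u(y')\le\ell+h-\|p\|h+o(h)<\ell.$$
This proves (b).

Suppose distinct $y,y'\in A'$ had the same image, with $u(y')\le u(y)$. Then $\|y'-\xi(y)\|=u(y')>\delta$, contradicting (b). So $\xi$ is injective.

**Step 4: property (c).** Let $B=D^2v(y)$. Apply the theorem on sums to (6), using a quadratic that touches $v$ from below and has Hessian close to $B$. For every $\varepsilon>0$, we obtain limiting subjets $(p,B_i)$ of $s_i$ at $y_i$ with
$$\sum_iB_i[h_i]\ge(B-\varepsilon I)\Big[\sum_ih_i\Big].\tag{7}$$
Put $N_i=I-(t_i/\|p\|)B_i|_{p^\perp}$. For $i\in\{0,1\}$ with $t_i>0$, Lemma 3 passes to limiting subjets and gives
$$N_i\succeq0,\qquad(\|p\|-1)\det N_i\ge1/\lambda.$$
Also $B_2\preceq D^2s_2(y_2)$, whose restriction to $p^\perp$ is $(\|p\|/\|y_2\|)I$. Since $t_2<\|y_2\|$, we get $N_2\succeq0$.

For $h\in p^\perp$, substitute $h_i=(t_i/t)h$ in (7) and multiply by $t/\|p\|$. The result is
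$$N_v(y)+\frac{\varepsilon t}{\|p\|}I\ \succeq\ \sum_{i=0}^2\frac{t_i}tN_i\ \succeq\ \frac{t_0+t_1}t\cdot\frac{t_0N_0+t_1N_1}{t_0+t_1}.$$
The determinant is monotone and log-concave on positive definite matrices. Letting $\varepsilon\to0$ and using (4) and (5),
$$J_v(y)\ge\Big(\frac{t_0+t_1}t\Big)^{d-1}\frac1\lambda\ge\frac1\Lambda.$$
At density points of each piece of $A'$, the map $\xi$ is approximately differentiable with derivative $D\Phi_v$. The area formula gives (c). ∎

*Proof of Theorem 1.* Let
$$D=\{y:u(y)<s(y)\},\qquad F=\{z\notin E:\operatorname{dist}(z,E)\le\sqrt\delta\}.$$
The set $D$ misses $E$ and is bounded uniformly in $\delta$. Since $E$ is compact, $|F|\to0$ as $\delta\to0$. Put $D_1=\{y\in D\cap A':\xi(y)\in E\}$. By (a) and (c),
$$|D\setminus D_1|\le(1+\Lambda)|F|.$$

Take $y\in D_1$ and $x=\xi(y)$. Since $\|x-y\|=u(y)<s(y)$, definition (2) forces $r(x)<u(y)$.

By Lemma 1, almost every couple $(x,y')$ with $x=\xi(y)\in\xi(D_1)$ therefore satisfies $s(y')=\|x-y'\|<u(y)$ and $y'\notin E$. If $\|x-y'\|<\delta$, then $y'\in F$. Otherwise (b) gives $u(y')<s(y')$, so $y'\in D$. Consequently,
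$$\begin{aligned}
\int_{D_1}e^{-u(y)}\,dy&\le\int_{D_1}e^{-r(\xi(y))}\,dy\le\Lambda\int_{\xi(D_1)}e^{-r(x)}\,dx\\
&=\frac\Lambda\lambda\int_{\xi(D_1)\times\mathbb R^d}e^{-s(y')}\,d\pi(x,y')\le\frac\Lambda\lambda\Big(\int_De^{-s}+|F|\Big).
\end{aligned}$$
Since $u\le\sigma$, it follows that
$$\int(e^{-\sigma}-e^{-s})_+\le\int_D(e^{-u}-e^{-s})\le\Big(\frac\Lambda\lambda-1\Big)|D|+\Big(1+\Lambda+\frac\Lambda\lambda\Big)|F|.$$
The right side tends to zero with $\delta$. Thus $s\le\sigma$ almost everywhere.

To obtain the inequality everywhere, note that (2) implies
$$\sigma(y)\le\|y-x_0-x_1\|\quad\text{whenever}\quad\|y-x_0-x_1\|\le r_0(x_0)+r_1(x_1).\tag{8}$$
Suppose $\sigma(y)=t\in(0,\infty)$. Take an optimal decomposition of $y$ and the corresponding minimizers $x_i$ in (2). The ball $\bar B(x_0+x_1,t)$ contains $y$, and $\sigma\le t$ on it. Lower semicontinuity gives $s(y)\le t$. If $\sigma(y)=0$, then $y\in E$ and $s(y)=0$. This proves the inequality for $s$.

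For $r$, let $\varphi(x)=\max\{r_0(x_0)+r_1(x_1):x_0+x_1=x\}$ on $E_0+E_1$. Suppose that $Z=\{r<c<\varphi\}$ has positive measure for some $c$. By Lemma 1, some density point $x\in Z$ has a partner $y$ with $s(y)=\|x-y\|=r(x)>0$. There is then $x'\in Z$ with $\|x'-y\|<\|x-y\|$. By (8),
$$s(y)\le\sigma(y)\le\|x'-y\|<s(y),$$
a contradiction. So $r\ge\varphi$ almost everywhere on $E_0+E_1$.

Finally, fix $x_0,x_1$ and $\varepsilon>0$. The distance $r_0(x_0)$ is attained by a pair in the support of the matching. Hence every neighborhood of $x_0$ contains a set of positive measure on which $r_0>r_0(x_0)-\varepsilon$. Translate these sets by $x_1$ and use upper semicontinuity of $r$. This gives $r(x_0+x_1)\ge r_0(x_0)+r_1(x_1)-\varepsilon$. ∎

### A.3 Proof of Corollary 2

For part 1, apply Theorem 1 to $E=(1-w)E+wE$, with $0<w<1$, using dilations of the given matching.

For part 2, Lemma 3 applied to affine functions shows that, where $0<s<\infty$, every subgradient of $s$ has norm at least $1+1/\lambda$. Fix $y$ and $0<c<1+1/\lambda$. At a minimizer of $y'\mapsto s(y')+c\|y'-y\|$, the function $s$ has a subgradient of norm at most $c$. The minimizer therefore lies in $E$. Letting $c$ increase gives
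$$s(y)\ge(1+1/\lambda)\operatorname{dist}(y,E).$$

Given $x\in E$, take a supporting hyperplane of $E$ at distance $h=\operatorname{dist}(x,\partial E)$ from $x$, with outward normal $n$. Then
$$r(x)\ge s(x+r(x)n)\ge(1+1/\lambda)(r(x)-h),$$
so $r(x)\le(1+\lambda)h$.

For interior $x$ and another point $x'\in E$, extend the ray from $x$ through $x'$ to $z\in\partial E$. Concavity gives
$$r(x)-r(x')\le r(x)\frac{\|x-x'\|}{\|x-z\|}\le(1+\lambda)\|x-x'\|.$$
For $x\in\partial E$, the same bound holds because $r(x)=0$.

For part 3, the region under the graph of $r$ contains a cone with base $E$ and height $\max r$. That cone has volume $|E|\max r/(d+1)$. ∎

### A.4 Proof of Theorem 2

We compare $r_X$ with explicit homogeneous functions. Subscripts on $x$ and $y$ now denote coordinates.

**Lemma 4.** *Let $\ell>0$ and $0<k\le\sqrt\ell$. There is a continuous, concave, positively $1$-homogeneous function $\rho$ on $C_{\omega^*(k^2)}$ that is even in $x_1$, positive inside, and zero on the boundary, with these properties:*

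- *Inside the sector and off its axis, $\rho$ is smooth, $\|\nabla\rho\|>1$, and $J_\rho=\ell$. If $k<\sqrt\ell$, this holds throughout the interior.*
- *$\rho(x)\le\rho(e_2)\,x_2$, where $e_2=(0,1)$ and $\rho(e_2)=(1+\ell)/(1+k\sqrt\ell)$.*

*Proof.* Let $P$ solve $P''+P=-1/P$ with $P(0)=k$ and $P'(0)=0$. The quantity $P'^2+P^2+2\ln P$ is constant. So $P$ is even and decreases to $0$, with $P'\to-\infty$, as its argument $\vartheta$ increases to
$$\Theta=\int_0^1\frac{du}{\sqrt{1-u^2-2k^{-2}\ln u}}<\frac\pi2.$$
For $|\vartheta|<\Theta$, put $n=(-\sin\vartheta,\cos\vartheta)$, $\tau=(\cos\vartheta,\sin\vartheta)$, and
$$\Gamma(\vartheta)=\frac{(1+\sqrt\ell P)\,n-\sqrt\ell P'\,\tau}{1+\ell}.$$
Differentiating, we find
$$\Gamma\cdot n=\frac{1+\sqrt\ell P}{1+\ell},\qquad\Gamma'=\frac{\sqrt\ell-P}{(1+\ell)P}\,\tau.\tag{9}$$
Thus $\Gamma$ is a symmetric convex curve with lowest point $\Gamma(0)$. As $\vartheta\to\pm\Theta$, it goes to infinity in the directions $(\pm\cos\Theta,\sin\Theta)$. Since $\Gamma\cdot n>0$, it crosses each ray inside $C_{\pi-2\Theta}=C_{\omega^*(k^2)}$ exactly once.

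Define $\rho(t\Gamma(\vartheta))=t$, and extend it by zero to the boundary. It is homogeneous with convex superlevel sets, hence concave. The height of $\Gamma(0)$ gives the second property.

Where $P<\sqrt\ell$, the function $\rho$ is smooth and $\nabla\rho=n/(\Gamma\cdot n)$ has norm greater than $1$. There $\Phi_\rho(t\Gamma)=t(\Gamma-n)$, and
$$(\Gamma-n)\cdot n=-\frac{\sqrt\ell\,(\sqrt\ell-P)}{1+\ell},\qquad(\Gamma-n)'=\frac{\sqrt\ell\,(1+\sqrt\ell P)}{(1+\ell)P}\,\tau.$$
Dividing the product of these two coefficients by the product of those in (9) gives $\det D\Phi_\rho=-\ell$. ∎

*Proof of part 1.* Choose $\ell<\ell'<\lambda$ and $k<\sqrt\ell$ with $\omega^*(k^2)<\omega$. Take $\rho$ from Lemma 4, so that $\rho(e_2)>1$. We first modify $\rho$ to have a bounded positivity set.

Let $\rho_a=\rho-ax_2$ for $a\ge0$. We claim that, inside the sector,
$$J_{\rho_a}\le\ell\quad\text{wherever }\rho_a>0.\tag{10}$$
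By homogeneity, $D^2\rho_a=D^2\rho=-m(x)\,x^\perp\otimes x^\perp$ with $m\ge0$, and $x\cdot\nabla\rho_a=\rho_a$. Hence
$$J_{\rho_a}=(\|\nabla\rho_a\|-1)\Big(1+m(x)\big(\rho_a/\|\nabla\rho_a\|\big)^3\Big).$$
By symmetry assume $x_1\ge0$, and write $\nabla\rho_a=(-\alpha,\beta)$. Then $\alpha\ge0$ does not depend on $a$, while $\beta$ decreases in $a$. As long as $\rho_a=\beta x_2-\alpha x_1$ is positive, so is $\beta$. Both $\sqrt{\alpha^2+\beta^2}$ and $(\beta x_2-\alpha x_1)/\sqrt{\alpha^2+\beta^2}$ are nondecreasing in $\beta>0$. Comparison with $a=0$ proves (10).

Fix $a_0>0$ with $\rho(e_2)-a_0>1$, and let
$$\varphi(x)=\rho(x)-a_0x_2-x_2^{1+\varepsilon},\qquad K=\overline{\{\varphi>0\}}.$$
The function $\varphi$ is concave and vanishes on $\partial K$. On $K$ we have $x_2^\varepsilon\le\rho(e_2)$, so $K$ is compact. It lies in the strictly smaller sector $\{\rho\ge a_0x_2\}$, on which $\nabla\rho$ and $\|x\|D^2\rho$ are bounded.

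At an interior point $x$ of $K$, take $a=a_0+x_2^\varepsilon$. Then, uniformly in $x$,
$$\varphi=\rho_a,\qquad\nabla\varphi=\nabla\rho_a+O(\varepsilon),\qquad\varphi D^2\varphi=\rho_aD^2\rho_a+O(\varepsilon).$$
By (4) and (10), we can fix $\varepsilon$ so small that $J_\varphi\le\ell'$ wherever $\|\nabla\varphi\|\ge1$. This property survives the dilation $\varphi\mapsto\eta\varphi(\cdot/\eta)$. By concavity, it also survives multiplication of $\varphi$ by a constant in $(0,1)$.

Choose a small disc $V$ around $0$ in which $C_{\omega^*(k^2)}\subset E$ and $\ell'\sup_Vg<\inf_Vf$. Dilate so that all points within distance $\max\varphi$ of $K$ lie in $V$. Then multiply $\varphi$ by a constant slightly below $1$, chosen so that $\{r_X=\varphi>0\}$ is null and $\lim_{t\downarrow0}\varphi(te_2)/t$ still exceeds $1$.

Let $D=\{x\in\operatorname{int}K:r_X(x)<\varphi(x)\}$. Agents in $D$ are matched, and almost every couple $(x,y)$ with $x\in D$ has $y\notin K$. Let $x'$ be a point closest to $y$ in $\{w\in K:\|w-y\|\le\varphi(w)\}$. It is interior because $\varphi(x')>0$, so Lemma 2 applies.

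The constraint is slack at $x$, so $\|x'-y\|<\|x-y\|$. Stability then gives $r_X(x')\le\|x'-y\|=\varphi(x')$. Thus almost all partners of $D$ lie in $\Phi_\varphi(D')$, where
$$D'=\{x'\in\operatorname{int}K:\ r_X(x')\le\varphi(x'),\ \|\nabla\varphi(x')\|\ge1\}.$$
Since $|D'|\le|D|$,
$$|D|\inf_Vf\le\mu(D)\le\nu(\Phi_\varphi(D'))\le\ell'\,|D|\sup_Vg.$$
Therefore $|D|=0$.

It follows that, for some $\gamma>0$ and all small $t>0$, there is an agent $x$ with $\|x\|\le t$ and $r_X(x)>(1+\gamma)t$. By (1), every $Y$-agent with $\|y\|\le\gamma t$ has $r_Y(y)\le(1+\gamma)t$. This proves the bound for $r_Y$.

For $r_X$, exchange the sides. The argument used only that one side occupies a sector wider than its critical angle, with the other side absent there. Near $0$, side $Y$ occupies downward sectors of every opening below $\pi$, and $\omega^*(1/\lambda)<\pi$. ∎

*Proof of part 2.* Choose $\ell>\lambda$ with $\omega<\omega^*(\ell)$, and take $\rho$ from Lemma 4 with $k=\sqrt\ell$. Then $\rho(x)\le x_2$. Choose a small disc $V$ around $0$ such that $\sup_Vf<\ell\inf_Vg$ and $E\cap V$ lies in a sector strictly smaller than $C_{\omega^*(\ell)}$. On $E\cap V$ we have $\rho(x)\ge c_0\|x\|$ for some $c_0>0$.

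Let $x$ be inside $C_{\omega^*(\ell)}$ and off its axis. Put $y=\Phi_\rho(x)=x+\rho(x)\theta$, where $\theta=-\nabla\rho(x)/\|\nabla\rho(x)\|$. By concavity and homogeneity, $z\mapsto\nabla\rho(x)\cdot z$ is nonnegative on the sector. At $y$ it equals $\rho(x)(1-\|\nabla\rho(x)\|)<0$, so $y$ lies outside the sector.

Suppose $x'\ne x$ lies in the sector and $\|x'-y\|\le\rho(x)$. Then $w=(x'-x)\cdot\theta$ is positive, and concavity gives
$$\rho(x')\le\rho(x)-\|\nabla\rho(x)\|\,w<\rho(x)-w\le\|x'-y\|.\tag{11}$$
In particular, $\Phi_\rho$ is injective off the axis. Indeed, if $\Phi_\rho(x')=y$ with $\rho(x')\le\rho(x)$, then $\|x'-y\|=\rho(x')$, contradicting (11).

Choose $t_0>0$ so that $(2+1/c_0)t_0$ is less than the radius of $V$. Let
$$D=\{x\in V\cap\operatorname{supp}\mu:\ \rho(x)<\min\{r_X(x),t_0\}\},$$
and let $D_*$ be $D$ with the axis removed.

For $x\in D_*$, the point $y=\Phi_\rho(x)$ lies in $V\setminus E$, and $\|x-y\|<r_X(x)$. Stability gives $r_Y(y)\le\rho(x)$. So $y$ is matched, and each of its partners $x'$ lies in $E\cap V$. Either $x'=x$, or (11) gives
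$$\rho(x')<\|x'-y\|\le\min\{r_X(x'),t_0\}.$$
In both cases $x'\in D$. Hence
$$\ell\,|D|\inf_Vg\le\nu(\Phi_\rho(D_*))\le\mu(D)\le|D|\sup_Vf,$$
which forces $|D|=0$.

Thus $r_X(x)\le\rho(x)\le x_2$ for $\mu$-almost every $x$ in some disc $B(0,2c)$. All partners of these agents satisfy $y_2\ge0$. So almost no $Y$-agent with $\|y\|<c$ and $y_2<0$ is matched within distance $c$. ∎

### A.5 Proof of Corollary 3

Suppose all angles exceed $\omega^*(\lambda)$. Part 1 of Theorem 2 applies at every boundary point, with $\omega=\pi$ along the edges. Hence the served region contains a neighborhood of $E$.

Suppose instead that some angle is below $\omega^*(\lambda)$. Place its vertex at $0$ and its bisector along the positive $x_2$-axis. By Corollary 2, $r$ is continuous and concave, with $r(0)=0$. Part 2 of Theorem 2 gives $r(x)\le x_2$ near $0$. For any $x\in E$ and small $\varepsilon>0$, we then have $r(x)\le r(\varepsilon x)/\varepsilon\le x_2$. Thus $\Omega\subset\{y_2\ge0\}$.

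Finally, every triangle has an angle of at most $60^\circ$, and $60^\circ<\omega^*(1)<90^\circ$. ∎
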